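# Can Neural Networks Be Provably Protected from Distillation?

Claude

*Autonomous unpublished manuscript*

## Abstract

Anti-distillation defenses perturb a model's answers in the hope that no student can be trained on them. The existing provable fixed-server defense needs a random oracle, and it protects hashed parities. We give provable defenses, with no oracle, for models that ordinary training does distill. Our main result concerns two-layer ReLU classifiers on uniformly random token sequences, with a public hidden layer. Without a defense, an honest client copies these models using the perceptron algorithm. Assuming near-exponential hardness of Learning with Errors, we construct a distribution over such models and one efficient server that changes an $o(1)$ fraction of the labels. Against this server, every polynomial-time attacker has error $1/2-o(1)$, however it chooses its queries. For any fixed polynomial query budget, polynomial hardness of sparse LPN suffices. Under a published conjecture on pseudorandom functions, we also protect polynomial-kernel classifiers on uniform bits, with no input preprocessing. The main tool is unconditional: constant-depth networks of near-linear width agree on almost all inputs with low-weight polynomial classifiers of sublinear degree.

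## 1 Introduction

Anyone who can query a model can use its answers as training data (Tramèr et al., 2016). Output-perturbation defenses try to spoil this data while keeping it useful to customers (Orekondy et al., 2020; Savani et al., 2025). They are usually evaluated against particular attacks, and the conclusions can change with the threat model (Libon et al., 2026).

Anonymous (2027), following Canetti & Karchmer (2021) and Karchmer (2023), formalized the problem as the *Distillation Game* and gave two defenses. In the first, the query distribution is a list of allowed inputs chosen after the attacker. The second uses one server and the uniform distribution, but its model is a parity of the output of a random oracle. That paper asks whether the oracle can be removed, and whether richer models such as two-layer networks can be protected.

There is a further gap. Undefended parities are extracted by Gaussian elimination, which is notoriously fragile under noise. A practical attacker takes gradient steps on input-output pairs. So the premise behind practical defenses has not been established even in theory. We therefore ask: *can a small perturbation make a neural network that is easy to distill by gradient steps impossible to distill by any efficient method?*

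## 2 Our Contributions

We show that it can. All our defenses achieve fixed-server average-case security, the strongest notion defined by Anonymous (2027).

**Linearizing Narrow Networks (§4).** Consider a depth-$r$, width-$m$ network of modular gates or polynomial-weight threshold gates. We show that it agrees on most inputs with the sign of a low-weight polynomial of degree $\tilde O(m^{1-2^{-r}})$ (Theorem 4.3). The approximation is a product of matrices, one for each layer.

**Main Result: A Defense for Two-Layer Networks (§5).** Under Learning with Errors (LWE), one $o(1)$-accurate server protects a distribution over two-layer ReLU classifiers from all efficient attackers (Theorem 5.2). The attacker may know the entire hidden layer. Without the defense, that knowledge lets the perceptron algorithm learn the model from honest queries (Proposition 3.3). The same models are also weighted votes of shallow decision trees, and signs of linear recurrent models.

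**A Defense from Polynomial Hardness (§6).** For any fixed polynomial query budget, sparse LPN gives a similar defense with arbitrarily small constant error and a fixed hidden layer (Theorem 6.2).

**A Defense without Designed Features (§7).** If some narrow constant-depth networks are near-exponentially hard to learn, then a deterministic memoryless server protects polynomial classifiers on the uniform hypercube (Theorem 7.2). The features here are simply the low-degree monomials.

Table 2.1: Fixed-server defenses for models that can be extracted when undefended.

| Result | Model | Undefended attack | Assumption | Query budget |
|---|---|---|---|---|
| Anonymous (2027) | Hashed parity | Gaussian elimination | LPN and a random oracle | All polynomials |
| Theorem 5.2 | Two-layer ReLU classifier | Perceptron | Near-exponential LWE | All polynomials |
| Theorem 6.2 | Two-layer ReLU classifier | Perceptron | Sparse LPN | Any fixed polynomial |
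| Theorem 7.2 | Polynomial classifier | Perceptron | Hard narrow networks | Quasi-polynomial |

Appendix A discusses earlier work and the origins of the techniques. Appendices B–F contain the proofs.

## 3 Formal Problem

We use the Distillation Game of Anonymous (2027) with labels $\pm1$ and the uniform distribution $\mathcal D$ on a finite domain $\mathcal X$. A server holds a model $h$. An attacker makes $n$ adaptive queries, in any number of rounds, and outputs a possibly randomized circuit $\hat h$. Its *risk* is $\Pr[\hat h(x)\ne h(x)]$ for a fresh $x\leftarrow\mathcal D$. Attackers may be non-uniform. Logarithms are in base 2.

**Definition 3.1** (Accuracy and Security). *A server is* $\alpha$-accurate *if, for every model in its class, the expected fraction of wrong answers on i.i.d. queries from $\mathcal D$ is at most $\alpha$. It is* $\gamma$-secure *over a prior $\mu$ if every efficient attacker has risk at least $\gamma$ on average over $h\leftarrow\mu$.*

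As in the hashed-parity defense, the server holds the secret from which its model was generated. We specify servers on the support of $\mu$. They extend to any larger class by answering truthfully on the other models.

**Definition 3.2** (Model Classes). *A* linear classifier of size $W$ *is a function $h(x)=\operatorname{sign}\sum_j w_j\phi_j(x)$. It has at most $W$ features $\phi_j:\mathcal X\to\{-1,0,1\}$, integer weights with $\sum_j|w_j|\le W$, and a sum that is never zero.*

*Let $\mathcal X=[V]^r$ be the set of sequences of $r$ tokens from a vocabulary of size $V$. A* box *is a set $B=B_1\times\dots\times B_r\subseteq\mathcal X$. The class $\mathsf{Net}(V,r)$ consists of the linear classifiers of size $V$ whose features are indicators of boxes.*

A box is a single ReLU neuron on the one-hot encoding of the input:
$$\mathbb I[x\in B]=\operatorname{ReLU}\Big(\sum_{i=1}^r\mathbb I[x_i\in B_i]-r+1\Big).$$
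Thus $\mathsf{Net}(V,r)$ consists of two-layer ReLU classifiers with input dimension $rV$, polynomial width and polynomially bounded weights. For this class, *efficient* means polynomial in $V$.

A box is also a depth-$r$ decision tree with categorical splits. Moreover, the sum $\sum_j w_j\phi_j(x)$ is computed by a linear recurrence of dimension $V$, with one diagonal transition matrix for each position and token.

Without a defense, all these models are easy to distill.

**Proposition 3.3** (Non-Triviality). *Let $h$ be a linear classifier of size $W$ with known features. An honest client running the perceptron algorithm on $n$ answers from an $\alpha$-accurate server achieves risk at most $W^3/n+n\alpha$. In particular, $W^4$ truthful answers give risk at most $1/W$.*

Our servers will answer according to a pseudorandom function close to the model.

**Lemma 3.4.** *Suppose the server samples a function $F:\mathcal X\to\{\pm1\}$ and answers each query $x$ with $F(x)$. Suppose also that $\Pr_{F,x}[F(x)\ne h(x)]\le\alpha$ for every model $h$. Then the server is $\alpha$-accurate.*

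*Let an attacker $\mathcal A$ receive public information $\mathsf{pp}$, make $n$ queries, and achieve average risk below $\frac12-\alpha-\frac n{|\mathcal X|}-\delta$. Then a circuit of size $\operatorname{poly}(|\mathcal X|,|\mathcal A|)$, given $\mathsf{pp}$, distinguishes the truth table of $F$ from uniform with advantage greater than $\delta$.*

The difficulty is to make $F$ close to such a simple model. Since $\mathbb E[h\sum_jw_j\phi_j]\ge1$, the model has correlation at least $1/W$ in absolute value with some feature. A few changed labels must cancel all these correlations, together with any other structure that chosen queries could reveal.

## 4 Linearizing Narrow Networks

An *$(m,q)$-layer*, for $q\ge2$, is a map $G:\{0,1\}^m\to\{0,1\}^m$ in which each output bit is an arbitrary function of one integer linear form modulo $q$. This includes threshold gates whose integer weights have absolute sum below $q$.

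Put $\ell=\lceil\log((m+1)q)\rceil\ge2$. Write
$$\chi_S(z)=(-1)^{\sum_{j\in S}z_j},\qquad \Phi_k(z)=(\chi_S(z))_{|S|\le k}.$$
The *weight* of a polynomial is the sum of the absolute values of its coefficients in the basis $\chi_S$. For a matrix, $\|C\|$ denotes the largest absolute row sum.

A layer acts almost linearly on these features, provided its input is described to a higher degree than its output.

**Lemma 4.1** (One Layer). *Let $G$ be an $(m,q)$-layer, let $1\le k\le m$, and let $k'=\lceil40\ell\sqrt{mk}\rceil$. For each mask $u\in\mathbb Z_q^m$, one can compute in time $2^{O(\ell k')}$ a matrix $C=C(G,k,u)$ with entries in $2^{-2\ell k'}\mathbb Z$ and $\|C\|\le2^{\ell k'}$. For every $z$, with probability at least $1-2^{-k}$ over uniform $u$,*
$$\|C\,\Phi_{k'}(z)-\Phi_k(G(z))\|_\infty\le2^{-k'/2}.\tag{4.1}$$

Approximating each gate separately would cost degree about $k\sqrt m$, which is too much after only two layers. We instead expand a product of $k$ gates into characters of $\mathbb Z_q^m$ and approximate each character directly. The number of characters affects the degree only through the square root of its logarithm.

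For $r$ layers and an integer $1\le t\le m$, define the *degree schedule*
$$k_r=t,\qquad k_{i-1}=\lceil40\ell\sqrt{mk_i}\rceil,\qquad \kappa=(41\ell)^2\,m\,(t/m)^{2^{-r}}.\tag{4.2}$$

**Lemma 4.2** (Chaining). *Suppose $\kappa\le m$. Then $k_0\le\kappa$, and $k_{i-1}\ge40\ell k_i$ for all $i\in[r]$.*

*Let $z_i=G_i(z_{i-1})$ for $(m,q)$-layers $G_i$. If each $C_i=C(G_i,k_i,u_i)$ satisfies (4.1) at $z_{i-1}$, then*
$$\|C_r\cdots C_1\Phi_{k_0}(z_0)-\Phi_{k_r}(z_r)\|_\infty<1/2.$$

A *depth-$r$ network* is a function $f(z)=\chi_{\{1\}}(G_r(\cdots G_1(z)\cdots))$.

**Theorem 4.3.** *Let $f$ be a depth-$r$ network of $(m,q)$-layers, and suppose $\kappa\le m$. There is a distribution over integer polynomials $p$ of degree at most $\kappa$ and weight at most $2^{6\ell\kappa}$ such that, for every $z$,*
$$\Pr_p[f(z)p(z)>0]\ge1-2^{1-t}.$$

## 5 A Fixed-Server Defense for Two-Layer Networks

The defense has two ingredients.

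1. **A shallow, wide tree.** Each token selects a public LWE matrix, which updates a short secret state. A table of $V$ matrices then defines a pseudorandom function on $V^r$ inputs.
2. **Linearization.** Without its noise, each update is an $(m,q)$-layer. Section 4 replaces it by a matrix that depends only on the token and its position. The product of these matrices expands into a sum of boxes, and the secret appears only in their coefficients.

The sublinear degree is essential. It makes the network so much smaller than the cost of breaking LWE that every polynomial in its size stays below that cost.

**Definition 5.1** (Near-Exponential LWE). *Let $q$ be the power of two in $[\lambda^5,2\lambda^5)$. The assumption is that there are a constant $c>0$ and an efficiently samplable distribution $\psi$ on the integers in $[-\lambda,\lambda]$ with the following property. For $T=2^{\lambda/\log^c\lambda}$ and large $\lambda$, no circuit of size $T$ distinguishes up to $T$ samples*
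$$(a,\ \langle a,s\rangle+e\bmod q)$$
*from uniform samples with advantage above $1/T$. Here $s\leftarrow\mathbb Z_q^\lambda$ is drawn once, while $a\leftarrow\mathbb Z_q^\lambda$ and $e\leftarrow\psi$ are fresh in each sample.*

This is LWE (Regev, 2009) with a polynomial modulus. For truncated Gaussian noise of width $\Theta(\sqrt\lambda)$, the known attacks take time $2^{\Omega(\lambda)}$.

**Parameters.** Set $m=\lambda\log q$, $r=\lfloor\frac12\log\log\lambda\rfloor$ and $t=\lceil3\log\lambda\rceil$. Use the schedule (4.2), and let $V=2^{11\ell k_0}$. Read $z\in\{0,1\}^m$ as the binary expansion of a vector $s(z)\in\mathbb Z_q^\lambda$. Let $\operatorname{msb}$ take the most significant bit of each coordinate modulo $q$.

**The model.** For each token $v\in[V]$, publish uniformly random $A_v\in\mathbb Z_q^{m\times\lambda}$ and $b_v,u_v\in\mathbb Z_q^m$. Define layers and integer matrices by
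$$G_v(z)=\operatorname{msb}(A_vs(z)+b_v),\qquad \bar C_{i,v}=2^{2\ell k_{i-1}}\,C(G_v,k_i,u_v).$$
Draw a uniform secret $z_0\in\{0,1\}^m$, and set
$$g(x)=\big[\bar C_{r,x_r}\cdots\bar C_{1,x_1}\Phi_{k_0}(z_0)\big]_{\{1\}},\qquad h(x)=\operatorname{sign}(2g(x)+1).\tag{5.1}$$
The prior $\mu$ is this distribution, conditioned on the public table being *good*. This event is defined in Appendix D and fails with negligible probability.

**The server.** The server labels prefixes of queries and caches the labels. The empty prefix has label $z_0$. If a prefix $\pi$ has label $\tilde z_\pi$, its extension by $v$ has label
$$\tilde z_{\pi v}=\operatorname{msb}(A_vs(\tilde z_\pi)+b_v+e_{\pi v}),\qquad e_{\pi v}\leftarrow\psi^m.\tag{5.2}$$
The answer to $x$ is $F(x)=\chi_{\{1\}}(\tilde z_x)$.

**Theorem 5.2** (Main Theorem). *For large $\lambda$, the construction satisfies:*

1. ***Model.** Every $h$ in the support of $\mu$ belongs to $\mathsf{Net}(V,r)$. Its hidden layer is computable from the public table in time $\operatorname{poly}(V)$. Hence $V^4$ truthful answers to honest queries suffice to distill it to risk $1/V$.*
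2. ***Accuracy.** The server is efficient and $(1/\log V)$-accurate.*
3. ***Security.** Under near-exponential LWE, every attacker of size $\operatorname{poly}(V)$, even given the public table, has average risk at least*
$$\frac12-\frac1{\log V}-V^{-\omega(1)}.$$

The cache can be dropped. The accuracy proof works for every choice of noise in $[-\lambda,\lambda]$. The server may therefore derive $e_{\pi v}$ from $\pi v$ using a pseudorandom function with security parameter $V$, which exists under the same assumption. It then stores a read-only key and no query history.

## 6 A Defense from Polynomial Hardness

When the query budget is a known polynomial, a polynomial hardness assumption is enough.

**Definition 6.1** (Sparse LPN). *The assumption is that there is $c\in(0,1/2)$ such that the following holds for infinitely many constants $K$ and every constant $\eta\in(0,1/2)$. For each $N$ and $V=\lfloor N^{cK}\rfloor$, there are maps $\Gamma_1,\dots,\Gamma_K:[V]\to[N]$ for which*
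$$\Big(e_v\prod_{j=1}^K\sigma(\Gamma_j(v))\Big)_{v\in[V]}$$
*is indistinguishable from uniform, up to negligible advantage, by circuits of size $\operatorname{poly}(N)$. Here $\sigma\leftarrow\{\pm1\}^N$, and the independent signs $e_v$ equal $-1$ with probability $\eta$.*

This is the usual noisy $K$-XOR conjecture with polynomial stretch, which is believed to hold for expanding hypergraphs (see Alekhnovich, 2003; Applebaum & Kachlon, 2019).

**Construction.** The secret is a random array of signs indexed by $[N]^r$. The server applies the generator above along each axis in turn. This produces an array indexed by $[V]^r$, from which it answers queries. The model approximates the noiseless array using neurons that each inspect only a small fraction of the indices $\Gamma_1(x_i),\dots,\Gamma_K(x_i)$ of each token.

**Theorem 6.2.** *Assume sparse LPN, and fix an integer $r\ge2$ and $\alpha\in(0,1/2)$. For a suitable $K$ and all large $N$, there are a fixed hidden layer with $O(\sqrt V)$ neurons, a prior over models in $\mathsf{Net}(V,r)$ with that hidden layer, and an $\alpha$-accurate server that is efficient given $\Gamma$. Against this server, every efficient attacker making $n$ queries has average risk at least*
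$$\frac12-\alpha-\frac n{V^r}-V^{-\omega(1)}.$$

Taking $r=C+1$ handles a budget of $V^C$ queries.

## 7 A Defense without Designed Features

The preceding hidden layers were designed for the defense. We now use the ordinary polynomial features $\Phi_k$ on uniform inputs from $\{0,1\}^d$.

**Definition 7.1** (Hard Narrow Networks). *The assumption is that there is a distribution over networks on $d$ input bits, padded with zeros, of constant depth $r$, width $m=d^{1+o(1)}$ and modulus $q=\operatorname{poly}(d)$, with the following property. For every $\varepsilon>0$, every membership-query learner of size $2^{d^{1-\varepsilon}}$ has expected error at least $1/2-o(1)$ on uniform inputs.*

This assumption is less standard than the previous two. It follows from the conjectured exponential security of the depth-three strong pseudorandom function of Boneh et al. (2018). That function has linear width, uses gates modulo 2 and 3, and takes values in $\mathbb Z_3$. Take $\lceil\log d\rceil$ independent copies and XOR the indicators that their outputs are zero. The result has constant depth, width $O(d\log d)$ and modulus 6, and its values are indistinguishable from independent bits of bias $o(1)$.

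**Theorem 7.2.** *Assume Definition 7.1. Let $\beta=2^{-r-2}$, $k=\lceil d^{1-\beta}\rceil$ and $M=\sum_{j\le k}\binom dj$. For large $d$, there are a prior over linear classifiers of size $M$ with features $\Phi_k$ and a deterministic memoryless server satisfying:*

1. ***Accuracy.** The server is $2^{-\sqrt d}$-accurate and answers in time $\operatorname{poly}(d)$.*
2. ***Security.** Every attacker of size at most $2^{(\log M)^{1+\beta}}$ has average risk at least $1/2-o(1)$.*

*Without the defense, the perceptron algorithm distills these models in time $\operatorname{poly}(M)$.*

## 8 Conclusion & Discussion

A model can be easy to learn by gradient steps and still be provably protected by a vanishing perturbation. This needs no random oracle, no restriction on queries and no memory of them. In the language of learning theory, two-layer classifiers are hard to learn agnostically with membership queries under the uniform token distribution, even with a known hidden layer and optimal error $o(1)$.

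The results have limits.

- The priors are constructed. We do not protect an arbitrary trained model.
- The results are asymptotic, and their constants are far from practical. The domain in Theorem 5.2 is only slightly superpolynomial in the network size.
- The server releases labels only.
- The recurrent models have low-rank scores. They need not have the low-rank probabilities studied by Liu & Moitra (2025).

It remains open to base Theorem 7.2 on LWE, and to protect two-layer networks on Gaussian inputs.

## A Related Work

**Hardness from Random Examples.** Daniely (2016) proved that halfspaces are hard to learn with a small fraction of adversarial labels, starting from noisy XOR. Tiegel (2023) did so from lattice assumptions. We borrow their idea of matching a hard function by a low-degree polynomial on typical inputs. Those results concern random examples, and the underlying noisy linear functions are easy to learn with chosen queries. Chosen queries are the reason we must approximate an entire iterated construction.

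**Making Queries Useless.** Angluin & Kharitonov (1995) neutralize queries using signed inputs. Feldman (2009) showed that queries do not help distribution-free agnostic learning, and the allowlist defense of Anonymous (2027) is closely related. These methods alter the input distribution. In our results it is uniform on the whole domain.

**Hardness without Perturbation.** Sufficiently expressive circuits and deeper networks are hard to learn even from correct labels (Kharitonov, 1993; Chen et al., 2022; Qian, 2026). Our models are easy to learn from correct labels, so all their protection comes from the server.

**Techniques.** The tree in Section 5 is that of Goldreich et al. (1986). Comparing noisy and noiseless rounded LWE is due to Banerjee et al. (2012). The array in Section 6 is in the style of the synthesizers of Naor & Reingold (1999).

Square-root-degree approximation of parity on most inputs goes back to Aspnes et al. (1994). Alman et al. (2016) and Alman & Williams (2017) developed probabilistic polynomials and probabilistic rank for shallow threshold circuits. The recurrence $k\mapsto\tilde O(\sqrt{mk})$, with its exponent $1-2^{-r}$, appears in the approximate-degree bound of Bun et al. (2019) for linear-size AND/OR circuits. Section 4 is a probabilistic counterpart for threshold and modular gates, for which pointwise approximation needs linear degree.

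## B Proofs from Section 3

*Proof of Proposition 3.3.* The feature vectors have squared Euclidean norm at most $W$. Also $\|w\|_2\le W$ and $h(x)\langle w,\phi(x)\rangle\ge1$. On correct labels, the perceptron therefore makes at most $\|w\|_2^2\max_x\|\phi(x)\|_2^2\le W^3$ mistakes (Novikoff, 1962).

Output the hypothesis held just before a uniformly random one of the $n$ examples. That example is independent of the hypothesis, so the expected risk on correct labels is at most $W^3/n$. An $\alpha$-accurate server returns at least one wrong label with probability at most $n\alpha$. ∎

*Proof of Lemma 3.4.* Honest queries are uniform and independent of $F$, which gives accuracy.

The distinguisher runs $\mathcal A$, answering its queries from the given table. It then draws a uniform $x$ and accepts if $\hat h(x)$ equals the table entry at $x$. On the table of $F$, it accepts with probability at least
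$$1-\mathrm{Risk}-\alpha>\frac12+\frac n{|\mathcal X|}+\delta.$$
On a uniform table, the entry at $x$ is independent of $\hat h(x)$ unless $x$ was queried. It then accepts with probability at most $\frac12+\frac n{|\mathcal X|}$. ∎

## C Proofs from Section 4

*Proof of Lemma 4.1.* Write $\mathbf e(\theta)=\exp(2\pi\sqrt{-1}\,\theta)$. Since $k\le m$, we have $k'\ge40\ell k\ge80k$.

**Expansion into characters.** A sign-valued function on $\mathbb Z_q$ has $q$ Fourier coefficients, each of modulus at most 1. Multiply the expansions of the gates in $S$, where $|S|\le k$. This writes $\chi_S(G(z))$ as a sum of at most $q^k$ terms
$$c\,\mathbf e(\langle\xi,z\rangle/q),\qquad |c|\le1,\quad\xi\in\mathbb Z_q^m.\tag{C.1}$$
Over all such $S$, at most $(m+1)^kq^k\le2^{\ell k}$ vectors $\xi$ occur.

**Masking.** For each such $\xi$, define
$$\Theta_\xi(z)=\sum_{j=1}^m\frac{[\xi_jz_j+u_j]_q-(q-1)/2}{q},$$
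where $[\cdot]_q\in\{0,\dots,q-1\}$ is the residue. Then $\mathbf e(\langle\xi,z\rangle/q)=\omega\,\mathbf e(\Theta_\xi(z))$, where $\omega$ has modulus 1 and depends only on $u$.

For fixed $u$, the $j$th summand is a function of $z_j$ bounded by $1/2$. It thus has the form $a+b(-1)^{z_j}$ with $|a|+|b|\le1/2$. So $\Theta_\xi$ has degree at most 1 and weight at most $m/2$.

For fixed $z$ and random $u$, the summands are independent, have mean zero and lie in $[-1/2,1/2]$. By Hoeffding's inequality and a union bound,
$$|\Theta_\xi(z)|\le\ell\sqrt{mk}\quad\text{for every occurring }\xi,\tag{C.2}$$
except with probability $2^{\ell k}\cdot2\exp(-2\ell^2k)\le2^{-k}$.

**Truncation.** Replace each $\mathbf e(\Theta_\xi)$ by its Taylor polynomial of degree $k'-1$ in $\Theta_\xi$. Under (C.2), the error is at most
$$\frac{(2\pi\ell\sqrt{mk})^{k'}}{k'!}\le\Big(\frac{2\pi\exp(1)}{40}\Big)^{k'}\le2^{-k'}.$$
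Weight is submultiplicative, so this polynomial has weight at most $\sum_{j<k'}(\pi m)^j/j!\le24m^{k'}$.

Substitute into (C.1) and take real parts. For each $S$, we obtain a polynomial of degree at most $k'$. Under (C.2), it is within $q^k2^{-k'}$ of $\chi_S(G(z))$. Its weight is at most
$$24q^km^{k'}\le24\cdot2^{k-k'}(qm)^{k'}\le\tfrac12\,2^{\ell k'}.$$

**Rounding.** Round each coefficient to a multiple of $2^{-2\ell k'}$, with error at most $2^{-2\ell k'}$. These coefficients form row $S$ of $C$. A row has at most $2^{\ell k'}$ entries, so rounding changes its weight and its value by at most $2^{-\ell k'}$. Hence $\|C\|\le2^{\ell k'}$. Under (C.2), the total error is at most
$$2^{\ell k-k'}+2^{-\ell k'}\le2^{-k'/2}.$$
All expansions have $2^{O(\ell k')}$ terms and need $O(\ell k')$ bits of precision, which gives the running time. ∎

*Proof of Lemma 4.2.* Let $y_i=k_i/((41\ell)^2m)$. Since $k_{i-1}\le41\ell\sqrt{mk_i}$, we have $y_{i-1}\le\sqrt{y_i}$. Also $y_r\le t/m\le1$. Therefore every $k_i$ is at most $\kappa\le m$. This gives $k_{i-1}\ge40\ell k_i$, and hence
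$$k_i+k_{i+1}+\dots+k_r\le2k_i.\tag{C.3}$$

The error vector telescopes as
$$\sum_{i=1}^r C_r\cdots C_{i+1}\big(C_i\Phi_{k_{i-1}}(z_{i-1})-\Phi_{k_i}(z_i)\big).$$
By Lemma 4.1 and (C.3), $\|C_r\cdots C_{i+1}\|\le2^{2\ell k_i}\le2^{k_{i-1}/20}$. The $i$th term thus has sup norm at most $2^{-0.45k_{i-1}}$. The numbers $k_0,\dots,k_{r-1}$ are distinct integers, each at least 80, so the sum is below $1/2$. ∎

*Proof of Theorem 4.3.* Choose uniform masks and put $\bar C_i=2^{2\ell k_{i-1}}C(G_i,k_i,u_i)$. This is an integer matrix of norm at most $2^{3\ell k_{i-1}}$. Let
$$p(z)=[\bar C_r\cdots\bar C_1\Phi_{k_0}(z)]_{\{1\}}.$$
Its degree is at most $k_0\le\kappa$. By (C.3), its weight is at most $2^{6\ell\kappa}$.

For fixed $z$, the true intermediate states do not depend on the masks. So (4.1) holds at every layer except with probability $\sum_{i=1}^r2^{-k_i}\le2^{1-t}$. When it holds, Lemma 4.2 places a positive multiple of $p(z)$ within $1/2$ of $f(z)$. ∎

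## D Proof of Theorem 5.2

**Parameter estimates.** We have $t/m\le1/\lambda$ and $2^{-r}\ge(\log\lambda)^{-1/2}$. Since $\ell=O(\log\lambda)$, for large $\lambda$,
$$\kappa\le(41\ell)^2m\,2^{-\sqrt{\log\lambda}}\le m.$$
Lemma 4.2 therefore applies. Using $\sqrt m\le k_0\le\kappa$, we get
$$V\ge2^{\sqrt\lambda},\qquad r\log V\le\lambda\,(\log\lambda)^{O(1)}\,2^{-\sqrt{\log\lambda}}=o(\log T).\tag{D.1}$$
In particular, $\log V\le\lambda$ and $V^{O(r)}=T^{o(1)}$. Also $r\to\infty$.

**Part 1: Model.** Expand the matrix product in (5.1). With $S_r=\{1\}$,
$$g(x)=\sum_{S_0,\dots,S_{r-1}}\chi_{S_0}(z_0)\prod_{i=1}^r\bar C_{i,x_i}[S_i,S_{i-1}],$$
where the sum is over sets with $|S_i|\le k_i$.

Each entry of $\bar C_{i,v}$ is an integer of absolute value at most $2^{3\ell k_{i-1}}$. For $\epsilon\in\{\pm1\}$ and $0\le j\le3\ell k_{i-1}$, let $B_i(S_i,S_{i-1},j,\epsilon)$ be the set of tokens $v$ for which the entry has sign $\epsilon$ and bit $j$ of its absolute value equals 1. Then
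$$\bar C_{i,v}[S_i,S_{i-1}]=\sum_{j,\epsilon}\epsilon\,2^j\,\mathbb I[v\in B_i(S_i,S_{i-1},j,\epsilon)].$$

Substituting expresses $g$ as a weighted sum of box indicators. There is one box for each choice of $(S_{i-1},j_i,\epsilon_i)_{i\in[r]}$, and its weight is $\chi_{S_0}(z_0)\prod_i\epsilon_i2^{j_i}$. By (C.3), the number of boxes is at most
$$\prod_{i=1}^r2^{\ell k_{i-1}}\cdot2(3\ell k_{i-1}+1)\le\prod_{i=1}^r2^{2\ell k_{i-1}}\le2^{4\ell k_0}.$$
Each weight has absolute value at most $2^{6\ell k_0}$.

The constant 1 is the indicator of the full box. So $2g+1$ is a sum of at most $V$ boxes, with total weight at most $2\cdot2^{10\ell k_0}+1\le V$. It is odd, and hence never zero. Thus $h\in\mathsf{Net}(V,r)$.

The boxes depend only on the public table, and Lemma 4.1 computes them in time $\operatorname{poly}(V)$. Proposition 3.3 gives the undefended attack.

**Part 2: Accuracy.** Call a token $v$ *bad for* $z\in\{0,1\}^m$ if either of the following holds:

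- Adding some integer in $[-\lambda,\lambda]$ changes the most significant bit of some coordinate of $A_vs(z)+b_v$.
- For some $i\in[r]$, the matrix $C(G_v,k_i,u_v)$ violates (4.1) at $z$.

Fix $z$. Since $b_v$ is uniform, the first event has probability at most $4\lambda m/q$. By Lemma 4.1, the second has probability at most $2^{1-t}$. For large $\lambda$, these bounds sum to at most $1/(2\lambda^2)$. Badness is independent across tokens.

Call the table *good* if, for every $z$, at most a $1/\lambda^2$ fraction of the tokens are bad for $z$. By Hoeffding's inequality, a union bound and (D.1), the table fails to be good with probability at most
$$2^m\exp\big(-V/(2\lambda^4)\big)\le1/T.$$

Fix a good table and any secret $z_0$. For uniform $x$, let $z_i=G_{x_i}(z_{i-1})$. The token $x_i$ is independent of $z_{i-1}$. So, except with probability $r/\lambda^2\le1/\log V$, no $x_i$ is bad for $z_{i-1}$.

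Consider such an $x$. Since the first kind of badness never occurs, induction gives $\tilde z_{x_1\dots x_i}=z_i$ for every choice of noise. Hence $F(x)=\chi_{\{1\}}(z_r)$. Since the second kind never occurs, Lemma 4.2 shows that $g(x)$ is a nonzero integer with this same sign. Thus $h(x)=F(x)$, and Lemma 3.4 gives accuracy.

Each answer takes at most $r$ matrix-vector products, so the server is efficient.

**Part 3: Security.** First take the public table to be unconditioned. List the prefixes of length less than $r$ in order of length. There are at most $V^r$ of them.

In hybrid $j$, the root and the children of the first $j$ prefixes receive independent uniform labels. All other labels follow (5.2). Each hybrid outputs the public table and the signs $\chi_{\{1\}}$ of all leaf labels. Hybrid 0 gives the truth table of $F$. The last hybrid gives a uniform truth table independent of the public table.

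Consider hybrids $j-1$ and $j$, and let $\pi$ be the $j$th prefix. In both, its label is uniform and is not output. In hybrid $j-1$, that label is used only to label the children of $\pi$.

Take $Vm$ LWE challenge samples and group them as $(A_v,y_v)_{v\in[V]}$. Use these $A_v$ in the public table, and sample $b_v,u_v$ uniformly. Label each child $\pi v$ by $\operatorname{msb}(y_v+b_v)$. Generate all remaining labels by the rule that the two hybrids share.

If $y_v=A_vs+e_v$, this is exactly hybrid $j-1$, with $s$ serving as $s(\tilde z_\pi)$. If the $y_v$ are uniform, it is exactly hybrid $j$, because $q$ is even.

The simulation has size $V^{O(r)}$. By (D.1) and LWE, circuits of size $V^{O(r)}$ distinguish adjacent hybrids with advantage at most $1/T$. Summing over the hybrids and then conditioning on a good table gives advantage at most $(V^r+2)/T$.

By Lemma 3.4, an attacker of size $\operatorname{poly}(V)$ making $n$ queries has average risk at least
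$$\frac12-\frac1{\log V}-\frac n{V^r}-\frac{V^r+2}{T}.$$
Since $n=\operatorname{poly}(V)$ and $r\to\infty$, (D.1) shows that the last two terms are $V^{-\omega(1)}$. ∎

## E Proof of Theorem 6.2

For $Z\in\{\pm1\}^{[K]^r}$ and $J=J_1\times\dots\times J_r\subseteq[K]^r$, write $Z^J=\prod_{j\in J}Z_j$. Let $\operatorname{par}(Z)$ be the product of all entries of $Z$.

**Lemma E.1.** *Fix $r$ and $\delta,\varepsilon\in(0,1/2)$. For all large $K$, there is a rational combination $p$ of monomials $Z^J$, each with $|J_i|\le\delta K$ for all $i$, that equals $\operatorname{par}(Z)$ on at least a $1-\varepsilon$ fraction of arrays.*

*Proof.* For $\rho>0$, interpolate $(-1)^w$ at the integers $w$ with $|w-K/2|\le\rho K/2$. Substituting $w=\sum_j(1-Y_j)/2$ gives a rational multilinear polynomial $P_\rho(Y)$ of degree at most $\rho K$. For uniform signs $Y_1,\dots,Y_K$, it equals $\prod_jY_j$ except with probability $2\exp(-\rho^2K/2)$.

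Let $H$ be the binary entropy function. Choose constants $0<\delta_1\le\dots\le\delta_r=\delta$, working backwards, so that $rH(\delta_{i-1})\le\delta_i^2/2$.

Start with $p_0=\operatorname{par}$. Inductively, each nonconstant monomial of $p_{i-1}$ is indexed by a nonempty set
$$J_1\times\dots\times J_{i-1}\times[K]^{r-i+1},\qquad |J_a|\le\delta_aK.$$
Slicing along coordinate $i$ writes this monomial as $Y_1\cdots Y_K$. The slices are disjoint and nonempty, so the $Y_j$ are independent uniform signs when $Z$ is uniform. Replace each such monomial by $P_{\delta_i}(Y)$ to obtain $p_i$. Its nonconstant monomials have the required form for the next step.

The number of monomials replaced at step $i$ is at most $2^{K\sum_{a<i}H(\delta_a)}\le2^{\delta_i^2K/2}$. Hence
$$\Pr[p_i(Z)\ne p_{i-1}(Z)]\le2^{\delta_i^2K/2}\cdot2\exp(-\delta_i^2K/2),$$
which tends to zero as $K\to\infty$. Take $p=p_r$. ∎

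*Proof of Theorem 6.2.* Set $\delta=c/(2r)$ and $\varepsilon=\alpha/2$. Choose $K$ for which both Lemma E.1 and the assumption hold. Set $\eta=\alpha/(2K^r)$, and take the corresponding maps $\Gamma_j$. All these parameters are constant as $N$ grows.

**Server.** Draw a uniform secret $\sigma_0\in\{\pm1\}^{[N]^r}$. Define arrays $\sigma_i$ on $[V]^i\times[N]^{r-i}$ by
$$\sigma_i(x_{\le i},a_{>i})=e_i(x_{\le i},a_{>i})\prod_{j=1}^K\sigma_{i-1}(x_{<i},\Gamma_j(x_i),a_{>i}),$$
where all noise signs are independent and equal $-1$ with probability $\eta$. These arrays have polynomial size. The server answers according to $F=\sigma_r$.

If $\sigma_{i-1}$ were uniform, the lines of $\sigma_i$ along axis $i$ would be polynomially many independent outputs of the generator in Definition 6.1. A hybrid over these lines, followed by induction on $i$, shows that the whole table $F$ is pseudorandom.

**Model.** Define the array
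$$Z(x)_{j_1,\dots,j_r}=\sigma_0(\Gamma_{j_1}(x_1),\dots,\Gamma_{j_r}(x_r)).$$
Unrolling the recursion writes $F(x)$ as $\operatorname{par}(Z(x))$ times at most $K^r$ noise signs. So the two differ with probability at most $\alpha/2$.

For $U\in\{\pm1\}^{[K]^r}$, put $g_U(x)=\operatorname{par}(U)\,p(U\odot Z(x))$, where $\odot$ is the entrywise product. For fixed $\sigma_0$ and $x$, and uniform $U$, Lemma E.1 gives $g_U(x)=\operatorname{par}(Z(x))$ with probability at least $1-\alpha/2$.

Thus for each $\sigma_0$, some $U$ achieves this equality on at least a $1-\alpha/2$ fraction of inputs. Exhaustive search finds one in polynomial time. Let $D$ be a positive common denominator of the coefficients of $p$, and set $h=\operatorname{sign}(2Dg_U+1)$. Then $\Pr_{F,x}[F(x)\ne h(x)]\le\alpha$ for every secret.

**Size.** For each monomial $Z^J$ of $p$ and each tuple $\nu$ of maps $\nu_i:J_i\to[N]$, define the box
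$$B_{J,\nu}=\{x:\ \Gamma_j(x_i)=\nu_i(j)\text{ for all }i\in[r],\ j\in J_i\}.$$
For fixed $J$, these boxes partition the domain, and $Z(x)^J$ is constant on each of them. They depend on neither $\sigma_0$ nor $U$.

So $2Dg_U+1$ is an integer combination of $O(N^{r\delta K})=O(\sqrt V)$ fixed box indicators, with weights $O(1)$. Its values are odd. Hence $h\in\mathsf{Net}(V,r)$ for large $N$. Since the domain has polynomial size, Lemma 3.4 gives both accuracy and the claimed risk bound. ∎

## F Proof of Theorem 7.2

Draw a network $f$ from the distribution in Definition 7.1, and take $t=\lceil\sqrt d\rceil+1$. Then $\ell=O(\log d)$ and $\kappa=d^{1-2\beta+o(1)}$, which is at most $m$ for large $d$.

Apply Theorem 4.3, set the padding bits to zero, and average over uniform inputs. This gives an integer polynomial $p_f$ of degree at most $\kappa$ and weight at most $2^{6\ell\kappa}$ with
$$\Pr_x[f(x)p_f(x)\le0]\le2^{-\sqrt d}.$$

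Let the model be $h_f=\operatorname{sign}(2p_f+1)$. For large $d$, we have $\kappa\le k$ and $2\cdot2^{6\ell\kappa}+1\le2^k\le M$. So $h_f$ is a linear classifier of size $M$ with features $\Phi_k$. Proposition 3.3 gives the undefended attack.

The server answers $x$ with $f(x)$. It is deterministic, memoryless and $2^{-\sqrt d}$-accurate, and it runs in time $\operatorname{poly}(d)$.

An attacker against this server is exactly a membership-query learner for $f$. Since $\log M\le k\log(d+1)$,
$$(\log M)^{1+\beta}\le d^{1-\beta^2+o(1)}.$$
Definition 7.1, with $\varepsilon=\beta^2/2$, therefore applies to every attacker of the stated size. Its expected error with respect to $f$ is at least $1/2-o(1)$. Its risk with respect to $h_f$ is smaller by at most $2^{-\sqrt d}$. ∎
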